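# A Short Proof of the Fast Rate for Adversarial Riesz Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main theorem of Chernozhukov, Newey, Singh and Syrgkanis, which bounds the error of their adversarial Riesz representer estimator in terms of a critical radius. A sign symmetry of the min-max criterion reduces the theorem to a single one-sided deviation bound. We prove that bound by replacing the observations one at a time, so no theorem on empirical processes is quoted. The resulting rate is linear, rather than quadratic, in the continuity constant and in the norm of the target. We also show that a boundedness condition, used in the original proof but left out of the original statement, cannot simply be dropped.

## 1 Introduction

Let $g\mapsto\mathbb E[m(Z;g)]$ be a linear functional with Riesz representer $a_0$, so that

$$\mathbb E[m(Z;g)]=\mathbb E[a_0(X)\,g(X)].$$

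Estimates of $a_0$ are used to remove regularization bias from causal estimates and to price assets. Chernozhukov, Newey, Singh and Syrgkanis [5] estimate $a_0$ over a general class $\mathcal A$ by solving a penalized zero-sum game. Their Theorem 1 gives, with high probability,

$$\|\hat a-a_0\|_2=O\Big(M^2\delta+\frac{\mu}{\delta}\|a_*\|_{\mathcal A}^2\Big).$$

Here $\delta$ combines a critical radius, an approximation error and a confidence term, $M$ is a continuity constant, $\mu$ is a penalty level, and $a_*$ is the best approximation to $a_0$ in $\mathcal A$.

We prove this theorem from first principles, in the stronger form

$$\|\hat a-a_0\|_2=O\big(M\delta+\sqrt\mu\,\|a_*\|_{\mathcal A}\big).$$

One hypothesis needs comment. The proof in [5, Appendix D.1] uses $|a_*|\le1$, although the statement does not list this condition. With no condition on $a_*$ the statement is false (Example 1). Our theorem therefore displays the dependence on $\|a_*\|_\infty$. It yields both bounds above when $|a_*|\le1$, and also, with no assumption on $a_*$, whenever $0\in\mathcal A$.

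### 1.1 Overview: Concentration, Rescaling and Reflection

The proof in [5] has six stages. It first compares empirical and population norms, and then bounds a centered supremum from above and from below. It imports two localization theorems, [15, Theorem 14.1] and [7, Lemma 7]. These in turn rest on Talagrand's inequality, symmetrization, contraction and peeling.

Our proof has three steps.

1. *Concentration.* We bound the adversary's whole payoff against $a_*$, quadratic term included, from above on one ball.
2. *Rescaling.* Every test function has a multiple in that ball, so the bound extends to all test functions.
3. *Reflection.* For $h=(\hat a-a_*)/2$, the payoff of $-h$ against $\hat a$ is exactly minus the payoff of $h$ against $a_*$. The upper bound is thus also the lower bound that we need.

There is no comparison of norms, peeling, union bound or case distinction. The first step uses one lemma, which we prove in full from the inequalities of Jensen and Markov.

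### 1.2 Related Work

**Adversarial Estimation.** The closest work is [5], whose argument adapts that of Dikkala, Lewis, Mackey and Syrgkanis [6]. We keep three of their ideas: testing with a multiple of the estimation error, shrinking test functions into a norm ball, and letting the learner's penalty absorb the adversary's. We know of no other proof of the theorem. Our comments refer to the December 2020 text of [5], and we have not examined later revisions. Theorem 3 of that paper concerns a different estimator and is not treated here.

**Riesz Regression.** One can also estimate $a_0$ by minimizing the Riesz loss $\mathbb E_n[a(X)^2-2m(Z;a)]$ directly [4]. Bruns-Smith [3] shows that this agrees with a Rayleigh-quotient estimator in linear and ridge-penalized models, though not necessarily in general. Our reflection identity can be read in terms of this loss (Remark 1), but it does not require any two estimators to agree.

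**Localization.** Rescaling a star-shaped class to one radius is a standard device. See Bartlett, Bousquet and Mendelson [1], and Lecué and Mendelson [8] for penalized problems.

**Concentration of Suprema.** The statement of our Lemma 4 is not new. Up to constants, it follows from the inequality of Talagrand and Bousquet [14, 2], in the form of [1, Theorem 2.1], together with Maurer's vector contraction inequality [10]. Panchenko [12] gives another route to Talagrand's inequality, through the convex distance inequality. Our proof draws on two known methods. One is the tensorization of a one-variable exponential inequality, as in Maurey [11] and, for suprema of sums, Samson [13]. The other is the coordinatewise comparison with arbitrary offsets that proves contraction inequalities [9, 10]. Inequality (5) below performs concentration, symmetrization and contraction together. We have not seen it elsewhere.

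## 2 Adversarial Estimator

The data $Z_1,\dots,Z_n$ are independent copies of $Z$, and $X$ is a function of $Z$. We write $\mathbb E_n$ for the sample mean, $\|\cdot\|_2$ for the population $L^2$ norm and $\|\cdot\|_\infty$ for the supremum norm. As usual, the suprema that occur are taken to be measurable.

Let $\mathcal A$ be a class of square-integrable functions of $X$. On its linear span, let $\|\cdot\|_{\mathcal A}$ be a norm or seminorm, and let $m(z;\cdot)$ be linear for each $z$. The test functions are

$$\mathcal F:=\{t(a-a'):a,a'\in\mathcal A,\ t\in[0,1]\},$$

and $a_0\in L^2$ satisfies $\mathbb E[m(Z;f)]=\mathbb E[a_0(X)f(X)]$ for all $f\in\mathcal F$. We assume neither that $\mathcal A$ is convex nor that it contains $a_0$. Define the payoff

$$\ell(a,f):=\mathbb E_n\big[m(Z;f)-a(X)f(X)-f(X)^2\big].$$

The estimator of [5] is any

$$\hat a\in\arg\min_{a\in\mathcal A}\Big\{\sup_{f\in\mathcal F}\big(\ell(a,f)-\lambda\|f\|_{\mathcal A}^2\big)+\mu\|a\|_{\mathcal A}^2\Big\}.\tag{1}$$

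Expanding the payoff gives the *reflection identity*

$$\ell(a+2h,-h)=\mathbb E_n\big[-m(Z;h)+a(X)h(X)+h(X)^2\big]=-\ell(a,h).\tag{2}$$

**Remark 1** (Riesz loss)**.** With $L(a):=\mathbb E_n[a(X)^2-2m(Z;a)]$, one has $4\ell(a,h)=L(a)-L(a+2h)$. An adversary who plays $h$ is in effect proposing the rival estimate $a+2h$. Identity (2) says that exchanging the two rivals reverses the payoff.

## 3 Fast Convergence Rate

For $B>0$, put $\mathcal F_B:=\{f\in\mathcal F:\|f\|_{\mathcal A}^2\le B\}$ and $m\circ\mathcal F_B:=\{m(\cdot;f):f\in\mathcal F_B\}$. For a class $\mathcal H$, and independent uniform signs $\xi_i$ that are independent of the data, let

$$\mathcal R(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\xi_ih(Z_i),\qquad \mathcal R(\rho;\mathcal H):=\mathcal R(\{h\in\mathcal H:\|h\|_2\le\rho\}).$$

A *critical radius* of $\mathcal H$ is a number $\rho>0$ with $\mathcal R(\rho;\mathcal H)\le\rho^2$. The following two assumptions are those of [5].

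**ASSUMPTION 1** (Mean-Squared Continuity)**.** *There is $M\ge1$ with $\|m(\cdot;f)\|_2\le M\|f\|_2$ for all $f\in\mathcal F$.*

**ASSUMPTION 2** (Range and Complexity)**.** *Each of $\mathcal F_B$ and $m\circ\mathcal F_B$ consists of $[-1,1]$-valued functions and has a critical radius at most $\delta_n$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix any $a_*\in\mathcal A$ and $\zeta\in(0,1)$, and suppose that*

$$\delta\ge\max\Big\{\delta_n,\ \|a_*-a_0\|_2,\ \sqrt{\log(1/\zeta)/n}\Big\},\qquad \mu\ge\lambda\ge\delta^2/B.$$

*Then, for a universal constant $C$ and with probability at least $1-\zeta$,*

$$\|\hat a-a_0\|_2\le C\max\big\{M\delta,\ \|a_*\|_\infty\,\delta,\ \sqrt\mu\,\|a_*\|_{\mathcal A}\big\}.$$

The proof is in Appendix A, where we make no attempt to keep $C$ small. The next corollary contains both assertions of [5, Theorem 1].

**Corollary 2** (The Rate of [5])**.** *Let Assumptions 1 and 2 hold. Let $a_*$ minimize $\|a-a_0\|_2$ over $\mathcal A$, with minimum at most $\epsilon_n$. Suppose that $|a_*|\le1$ or that $0\in\mathcal A$. For any $c_0,c_1\ge1$, set*

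$$\delta:=\delta_n+\epsilon_n+c_0\sqrt{\log(c_1/\zeta)/n},$$

*and let $\mu\ge6\lambda\ge12\delta^2/B$. Then, with probability at least $1-\zeta$,*

$$\|\hat a-a_0\|_2\le C\max\big\{M\delta,\sqrt\mu\,\|a_*\|_{\mathcal A}\big\}\le C\Big(M^2\delta+\frac\mu\delta\|a_*\|_{\mathcal A}^2\Big).\tag{3}$$

*If also $\mu=O(\delta^2/B)$, the error is $O(\delta\max\{M,\|a_*\|_{\mathcal A}/\sqrt B\})$, and hence $O(\delta\max\{M^2,\|a_*\|_{\mathcal A}^2/B\})$.*

Since seminorms are allowed, the unpenalized estimator of [5, Corollary 2] is also a special case.

**Corollary 3** (No Norm Penalty)**.** *Let Assumptions 1 and 2 hold with $\mathcal F$ in place of $\mathcal F_B$, and take $a_*,\zeta,\delta$ as in Theorem 1. With probability at least $1-\zeta$, the estimator with $\lambda=\mu=0$ has error at most $C\delta\max\{M,\|a_*\|_\infty\}$.*

**Example 1** (Some Condition on $a_*$ Is Needed)**.** For $n\ge2$, let $Z=X$ take each of the values $\pm n$ with probability $1/(2n^2)$, and be $0$ otherwise. Take

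$$m(z;f)=\mathbb E[Xf(X)],\qquad a_0(x)=x,\qquad \mathcal A=\{a_0+t:t\in\mathbb R\},\qquad \|\cdot\|_{\mathcal A}=\|\cdot\|_2.$$

Then $\mathcal F$ consists of the constants, and $m$ vanishes on it. Both assumptions hold with $M=B=1$ and $\delta_n=n^{-1/2}$. Moreover $a_*=a_0$ and $\|a_*\|_{\mathcal A}=1$.

Choose $\epsilon_n=0$, $\zeta=1/(3n)$ and $\mu=6\lambda=12\delta^2$. For any fixed $c_0,c_1$, the right side of (3) is $13C\delta$, which tends to $0$. On the other hand, with $\bar X:=\mathbb E_n[X]$, the criterion (1) at $a_0+t$ equals

$$\frac{(\bar X+t)^2}{4(1+\lambda)}+\mu(1+t^2),\qquad\text{so that}\qquad \|\hat a-a_0\|_2=\frac{|\bar X|}{1+4\mu(1+\lambda)}.$$

Exactly one observation is nonzero with probability $n^{-1}(1-n^{-2})^{n-1}\ge1/(2n)>\zeta$. On that event $|\bar X|=1$, and the error tends to $1$. Assumptions 1 and 2 alone therefore do not imply the rate of [5].

## References

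[1] Peter L. Bartlett, Olivier Bousquet, and Shahar Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

[2] Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

[3] David Bruns-Smith. Two approaches to direct estimation of Riesz representers. *arXiv:2603.20936*, 2026.

[4] Victor Chernozhukov, Whitney K. Newey, Victor Quintas-Martinez, and Vasilis Syrgkanis. Automatic debiased machine learning via neural nets for generalized linear regression. *arXiv:2104.14737*, 2021.

[5] Victor Chernozhukov, Whitney Newey, Rahul Singh, and Vasilis Syrgkanis. Adversarial estimation of Riesz representers. cemmap working paper CWP07/21 and *arXiv:2101.00009*, text dated December 2020.

[6] Nishanth Dikkala, Greg Lewis, Lester Mackey, and Vasilis Syrgkanis. Minimax estimation of conditional moment models. In *Advances in Neural Information Processing Systems*, 2020.

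[7] Dylan J. Foster and Vasilis Syrgkanis. Orthogonal statistical learning. *arXiv:1901.09036*, 2019. Lemma numbered as cited in [5].

[8] Guillaume Lecué and Shahar Mendelson. Regularization and the small-ball method II: complexity dependent error rates. *Journal of Machine Learning Research*, 18, 2017.

[9] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pages 3–17, 2016.

[11] Bernard Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[12] Dmitry Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *The Annals of Probability*, 31(4):2068–2081, 2003.

[13] Paul-Marie Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43(3):321–338, 2007.

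[14] Michel Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:505–563, 1996.

[15] Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## A Proofs from Section 3

### A.1 A Deviation Bound

**Lemma 4.** *Let $w_g,p_g,q_g$, indexed by $g\in G$, be uniformly bounded functions of $Z$. Suppose that $|w_g|\le1/2$, that $\|w_g\|_2\le\sigma$, and that pointwise*

$$|w_g-w_{g'}|\le|p_g-p_{g'}|+|q_g-q_{g'}|\qquad\text{for all }g,g'\in G.\tag{4}$$

*Then, with probability at least $1-\zeta$,*

$$\sup_g\big(\mathbb E_nw_g-\mathbb Ew_g\big)\le24\,\mathcal R(\{p_g\})+24\,\mathcal R(\{q_g\})+\sigma^2+\frac{\log(1/\zeta)}n.$$

*Proof.* Let $\xi,\xi'$ be uniform signs, independent of each other and of $Z$. Put

$$u_g:=w_g(Z)-\mathbb Ew_g\in[-1,1],\qquad v_g:=24\big(\xi\,p_g(Z)+\xi'q_g(Z)\big).$$

**Replacing one observation.** We claim that for every bounded family of real numbers $(c_g)$,

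$$\log\mathbb E\exp\sup_g(c_g+u_g)\le\sigma^2+\mathbb E\sup_g(c_g+v_g).\tag{5}$$

Raising a nearly maximal $c_g$ to $\sup c$ changes both sides arbitrarily little, and adding a constant to $c$ shifts them equally. So we may assume that $c_g\le c_o=0$ for some index $o$ and all $g$. Let

$$D:=\mathbb E\Big[\sup_g(c_g+v_g-v_o)\,\Big|\,Z\Big].$$

Since $\mathbb Ev_o=0$, the right side of (5) is $\sigma^2+\mathbb ED$.

Now $D$ is an average of four suprema, one for each value of $(\xi,\xi')$. All four are nonnegative, as the choice $g=o$ shows. For any given $g$, by (4), some choice of signs makes $v_g-v_o\ge24|w_g-w_o|$. Hence

$$c_g+24|w_g-w_o|\le4D.$$

Add this inequality to its expectation. Since $u_g-u_o\le|w_g-w_o|+\mathbb E|w_g-w_o|$ and $24c_g\le2c_g$, we get

$$24(c_g+u_g-u_o)\le4(D+\mathbb ED)\qquad\text{for every }g.$$

So $U:=\sup_g(c_g+u_g)$ satisfies $U-u_o\le(D+\mathbb ED)/6$. Also $u_o\le U\le1$, and therefore

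$$e^U\le e^{u_o}+3(U-u_o)\le1+u_o+u_o^2+\tfrac12(D+\mathbb ED).$$

Taking expectations gives $\mathbb Ee^U\le1+\sigma^2+\mathbb ED$, which proves (5).

**Replacing all observations.** Let $u_g^i,v_g^i$ be built from independent copies $(Z_i,\xi_i,\xi_i')$ of $(Z,\xi,\xi')$. Write $\mathbb E_{(k)}$ for integration over the $k$-th copy, and $\mathbb E_{<k},\mathbb E_{\le k},\mathbb E_{>k}$ for integration over the indicated copies. For $0\le k\le n$, define

$$S_k:=\sup_g\Big(\sum_{i\le k}u_g^i+\sum_{i>k}v_g^i\Big),\qquad H_k:=\mathbb E_{>k}\log\mathbb E_{\le k}\,e^{S_k}.$$

With all copies but the $k$-th held fixed, (5) reads $\mathbb E_{(k)}e^{S_k}\le\exp(\sigma^2+\mathbb E_{(k)}S_{k-1})$. The map $S\mapsto\log\mathbb E_{<k}e^S$ is convex (Hölder's inequality), so Jensen's inequality gives

$$H_k\le\sigma^2+\mathbb E_{>k}\log\mathbb E_{<k}\,e^{\mathbb E_{(k)}S_{k-1}}\le\sigma^2+\mathbb E_{>k}\mathbb E_{(k)}\log\mathbb E_{<k}\,e^{S_{k-1}}=\sigma^2+H_{k-1}.$$

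Thus $\log\mathbb Ee^{S_n}=H_n\le n\sigma^2+H_0$, where $H_0=\mathbb ES_0\le24n\big(\mathcal R(\{p_g\})+\mathcal R(\{q_g\})\big)$. By Markov's inequality, $S_n\le H_n+\log(1/\zeta)$ with probability at least $1-\zeta$. Divide by $n$. $\square$

### A.2 Proof of Theorem 1

*Proof.* There is nothing to prove if $a_*$ is unbounded. Put

$$\kappa:=\max\big\{M,\ \|a_*\|_\infty,\ \sqrt\mu\,\|a_*\|_{\mathcal A}/\delta\big\}\ge1,\qquad r:=500\,\delta,\qquad G:=\{g\in\mathcal F_B:\|g\|_2\le r\}.$$

We must show that $\|\hat a-a_0\|_2\le C\kappa\delta$.

**Concentrating on one ball.** Let $\mathcal H$ be $\mathcal F_B$ or $m\circ\mathcal F_B$, with critical radius $\rho\le\delta$. For $t\ge\delta$, multiplication by $\rho/t$ maps $\mathcal H$ into itself, so

$$\mathcal R(t;\mathcal H)\le(t/\rho)\,\mathcal R(\rho;\mathcal H)\le t\delta.$$

In particular $\mathcal R(G)\le r\delta$ and, by Assumption 1, $\mathcal R(m\circ G)\le\kappa r\delta$.

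For $g\in G$, let

$$\phi_g:=\frac{m(\cdot;g)-a_*g}{\kappa}-g^2.$$

The two assumptions give $|\phi_g|\le3$, $\|\phi_g\|_2\le3r$ and

$$|\phi_g-\phi_{g'}|\le\frac{|m(\cdot;g)-m(\cdot;g')|}{\kappa}+3|g-g'|.$$

Apply Lemma 4 with $(w_g,p_g,q_g)=\frac\delta r\big(\phi_g,\ m(\cdot;g)/\kappa,\ 3g\big)$ and $\sigma=3\delta$. Its bound is at most $(24+72+9+1)\delta^2=106\,\delta^2$. By the Riesz identity,

$$\mathbb E\phi_g=\frac{\mathbb E[(a_0-a_*)g]}{\kappa}-\|g\|_2^2\le\delta r-\|g\|_2^2.$$

So with probability at least $1-\zeta$, for all $g\in G$,

$$\mathbb E_n\phi_g\le107\,\delta r-\|g\|_2^2\le\frac{r^2}4-\|g\|_2^2\le\frac{r^2}2-r\|g\|_2.\tag{6}$$

The rest of the argument is deterministic on this event.

**Rescaling to all test functions.** Given $f\in\mathcal F$, let $s:=\kappa+\|f\|_2/r+\|f\|_{\mathcal A}/\sqrt B$. Then $g:=f/s$ lies in $G$. Since $s\ge\kappa$, inequality (6) gives

$$\begin{aligned}
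\ell(a_*,f)=s\,\mathbb E_n\big[m(Z;g)-a_*g-sg^2\big]&\le s\kappa\,\mathbb E_n\phi_g\le\frac{s\kappa r^2}{2}-\kappa r\|f\|_2\\
&=\frac{\kappa^2r^2}2+\frac{\kappa r^2}{2\sqrt B}\|f\|_{\mathcal A}-\frac{\kappa r}2\|f\|_2.
\end{aligned}$$

The middle term of the last line is at most $\lambda\|f\|_{\mathcal A}^2+\kappa^2r^4/(16\lambda B)$, and $\lambda B\ge\delta^2$. With $K:=\frac12+\frac{500^2}{16}$, we obtain

$$\ell(a_*,f)-\lambda\|f\|_{\mathcal A}^2\le K\kappa^2r^2-\frac{\kappa r}2\|f\|_2\qquad\text{for all }f\in\mathcal F.\tag{7}$$

**Reflecting.** Let $h:=(\hat a-a_*)/2$, so that $\pm h\in\mathcal F$. By (7), the criterion (1) at $a_*$ is at most $K\kappa^2r^2+\mu\|a_*\|_{\mathcal A}^2$. The criterion at $\hat a$ is no larger. Testing it with $-h$, and using $\ell(\hat a,-h)=-\ell(a_*,h)$ from (2), gives

$$-\ell(a_*,h)-\lambda\|h\|_{\mathcal A}^2+\mu\|\hat a\|_{\mathcal A}^2\le K\kappa^2r^2+\mu\|a_*\|_{\mathcal A}^2.$$

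Add (7) with $f=h$. The payoffs cancel. By the triangle inequality and $\lambda\le\mu$, we have $2\lambda\|h\|_{\mathcal A}^2\le\mu\|\hat a\|_{\mathcal A}^2+\mu\|a_*\|_{\mathcal A}^2$. What remains is

$$\frac{\kappa r}2\|h\|_2\le2K\kappa^2r^2+2\mu\|a_*\|_{\mathcal A}^2\le2(K+1)\kappa^2r^2.$$

Hence $\|\hat a-a_0\|_2\le2\|h\|_2+\delta\le C\kappa\delta$, with $C:=4000(K+1)+1$. $\square$

### A.3 Proof of Corollary 2

*Proof.* If $0\in\mathcal A$, then $a_*\in\mathcal F$. So $a_*/\max\{1,\|a_*\|_{\mathcal A}/\sqrt B\}$ lies in $\mathcal F_B$ and is bounded by $1$. Under either hypothesis, therefore,

$$\|a_*\|_\infty\,\delta\le\max\big\{\delta,\ \delta\|a_*\|_{\mathcal A}/\sqrt B\big\}\le\max\big\{M\delta,\ \sqrt\mu\,\|a_*\|_{\mathcal A}\big\}.$$

Theorem 1 now gives the first inequality in (3). The second follows from $M\ge1$ and $\sqrt\mu\,\|a_*\|_{\mathcal A}\le\delta+\mu\|a_*\|_{\mathcal A}^2/\delta$. For the last assertion, substitute $\mu=O(\delta^2/B)$ into the first inequality. The factor $\max\{M,\|a_*\|_{\mathcal A}/\sqrt B\}$ is at least $1$, so it is at most its square. $\square$

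### A.4 Proof of Corollary 3

*Proof.* Apply Theorem 1 with the zero seminorm, $B=1$ and $\lambda=\mu=\delta^2$. Then $\mathcal F_B=\mathcal F$, and both norm penalties in (1) vanish identically. $\square$
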